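\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ball}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Polynomial-Time Global Convergence of an Inexact Newton-Like Cayley Transform Method for Underdetermined Gaussian Inverse Eigenvalue Problems}
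\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study real symmetric inverse eigenvalue problems of order $n$ with $m$ independent Gaussian basis matrices and a constant term that is zero or a Gaussian matrix of smaller variance. To each prescribed spectrum $\lambda^*$ we attach an explicit logarithmic energy $\cE(\lambda^*)$, which is $O(n)$ for the spectrum of a typical Gaussian matrix. We prove that if $m\ge C(n+\cE(\lambda^*))$, with $C$ an absolute constant, then with high probability a randomized inexact Newton-like method converges from a random starting point to an exact solution. The convergence is R-quadratic after polynomially many iterations. Solvability and regularity of the Jacobian are not assumed, and multiple eigenvalues are allowed. For normalized spectra, this number of parameters is within a factor $O(\log n)$ of the number needed for a solution to exist.
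\end{abstract}

\section{Introduction}

Let $A_0,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices. For $c\in\R^m$ put
\begin{equation}\label{eq:A}
A(c)=A_0+\sum_{j=1}^m c_jA_j,
\end{equation}
and let $\lambda(c)\in\R^n$ list the eigenvalues of $A(c)$ in nondecreasing order. The inverse eigenvalue problem (IEP) for a nondecreasing vector $\lambda^*\in\R^n$ asks for a real solution of
\begin{equation}\label{eq:IEP}
\lambda(c)=\lambda^*.
\end{equation}
Its applications are surveyed in \cite{ChuGolub}.

The local theory of \eqref{eq:IEP} is well developed. Friedland, Nocedal and Overton \cite{FNO} analyzed several quadratically convergent methods, among them the Cayley transform method, and adapted them to multiple eigenvalues. Inexact versions appear in \cite{BCM,SLJ}. For $m=n$, Ling and Xu \cite{LingXu} combined the Cayley transform method with the backtracking strategy of Eisenstat and Walker \cite{EW} in order to admit distant starting points. Their convergence theorem assumes distinct eigenvalues and an accumulation point of the iterates at which the Jacobian is invertible. Later global methods for related problems, square or underdetermined, keep a hypothesis of this kind \cite{ZBJ,YWSL}. Such a hypothesis concerns the outcome of the iteration. It does not tell us whether the iterates will avoid the singular points, or how long they will take to approach a solution.

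Few guarantees are free of such a hypothesis. Candogan, Soh and Chandrasekaran \cite[Proposition~3]{CSC} showed that a semidefinite relaxation recovers a solution planted in a random affine space of dimension below about $\log n$. Over the complex numbers, continuation methods solve random polynomial systems \cite{BP} and eigenpair problems \cite{ABBCS} in average polynomial time. Over the reals, Montanari and Subag \cite{MS} gave a polynomial-time algorithm for slightly underdetermined systems of independent Gaussian forms. These results on polynomial systems do not cover \eqref{eq:IEP}, whose equations are real, strongly dependent, and nonsmooth where eigenvalues meet.

Our aim is to prove global convergence, with a polynomial bound on the work, for random underdetermined IEPs. A \emph{GOE matrix} is a symmetric matrix whose entries on and above the diagonal are independent, with law $N(0,1)$ on the diagonal and $N(0,\frac12)$ above it. We consider the model
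\begin{equation}\label{eq:model}
A_0=\sigma G_0,\quad A_j=G_j\ \ (1\le j\le m),\qquad G_0,\dots,G_m\text{ independent GOE},\quad 0\le\sigma\le\tfrac12 .
\end{equation}
Let $\zeta_1<\dots<\zeta_n$ be the zeros of the $n$th Hermite polynomial for the weight $e^{-t^2}$. On $W=\{x\in\R^n:x_1<\dots<x_n\}$ define
\begin{equation}\label{eq:E}
E(x)=\frac{\|x\|^2-\|\zeta\|^2}{2}-\sum_{i<l}\log\frac{x_l-x_i}{\zeta_l-\zeta_i},
\qquad\text{and put}\qquad
\cE(\lambda^*)=E(\lambda^*+n^{-5}\zeta).
\end{equation}
The \emph{energy} $\cE(\lambda^*)$ is nonnegative, and it is finite even if $\lambda^*$ has repeated entries.

We show that $n+\cE(\lambda^*)$ governs the problem. If $C(n+\cE(\lambda^*))\le m\le n^2$, then with high probability our method converges to a solution, and does so R-quadratically after polynomially many iterations (Theorem~\ref{th:main}). For $m>n^2$ the $A_j$ almost surely span all symmetric matrices, so that a linear solve suffices. For the usual test problem, in which $\lambda^*=\lambda(c^*)$ with a hidden random vector $c^*$ of norm $\sqrt{1-\sigma^2}$, we need only $m\ge Cn$. Conversely, if $\|\lambda^*\|=\|\zeta\|$, $n$ is large and $m<(n+\cE(\lambda^*))/(60\log n)$, then with high probability there is no solution (Theorem~\ref{th:lower}). This normalization of $\lambda^*$ is only a choice of scale when $A_0=0$. Thus, in this model, a solution can be computed efficiently as soon as one exists, up to a logarithmic factor in the number of parameters. The square case $m=n$ is not covered by our convergence theorem.

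The proof shows that singular points are avoided because the iterates cannot concentrate near them. The Jacobian is ill conditioned only on a set of relative volume $e^{-\Omega(m)}$. We bound the divergence of the Newton vector field in terms of $\nabla E$, and we move the eigenvalues along gradient lines of $E$. The iteration then compresses volume too little to drive many starting points into that set. Using volume bounds to show that trajectories avoid small sets is a classical idea in the theory of flows \cite{Aiz,DL}, and averaging the condition number along a random path is central to \cite{BP}. What is new here is the divergence estimate and its link with the energy of the spectrum.

Section~2 describes the method, and Section~3 proves its convergence. Section~4 gives the lower bound on the number of parameters. Section~5 contains two examples.

\section{A Randomized Inexact Newton-Type Method}

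We write $\|\cdot\|$ for the Euclidean norm and for operator norms, and $\ball(x,t)$ for a closed ball. The space $\Sym$ of symmetric matrices carries the Frobenius norm $\|\cdot\|_F$, so a GOE matrix is a standard Gaussian vector in $\Sym$. For a linear map $L$ into a space of smaller dimension, $s_{\min}(L)$ is the least singular value and $L^+$ is the pseudoinverse. Define $\cA:\R^m\to\Sym$ by $\cA u=\sum_{j\ge1}u_jA_j$, and let $\Lambda^*=\diag(\lambda^*)$. For $x\in W$ put $\gap(x)=\min_i(x_{i+1}-x_i)$ and
\[
h_i(x)=\sum_{l\ne i}\frac1{x_i-x_l},\qquad g(x)=\nabla E(x)=x-h(x),\qquad
S(x)=\max_i\sum_{l\neq i}\frac1{(x_i-x_l)^2}.
\]
By a theorem of Stieltjes \cite[\S6.7]{Szego}, $g(\zeta)=0$. Since $x^\top h(x)=n(n-1)/2$, it follows that $\|\zeta\|^2=n(n-1)/2$.

Throughout Sections~2 and~3 we fix $\beta=10^{-10}$ and assume
\begin{equation}\label{eq:standing}
n\le am,\qquad m\le n^2,
\end{equation}
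where $a\in(0,\beta/10)$ is a sufficiently small absolute constant. Note that \eqref{eq:standing} forces $n\ge1/a$. Inequalities that hold whenever $n$ is large and $n/m$ is small will be used without comment. We set
\[
R=\sqrt{1-\sigma^2},\qquad \rho=n^{-17},\qquad \kappa=\frac{\rho}{2\sqrt n},\qquad \tau=n^{-38},\qquad r=n^{-58}.
\]

Suppose that $\lambda=\lambda(c)\in W$, and let $Q=[q_1,\dots,q_n]$ be an orthogonal matrix of corresponding eigenvectors. Put $b_{il}=(q_i^\top A_jq_l)_{j=1}^m\in\R^m$. The standard perturbation formulas for simple eigenvalues are
\begin{equation}\label{eq:pert}
\nabla\lambda_i(c)=b_{ii},\qquad H_i:=\nabla^2\lambda_i(c)=2\sum_{l\ne i}\frac{b_{il}b_{il}^\top}{\lambda_i-\lambda_l}.
\end{equation}
The Jacobian $J=J(c)\in\R^{n\times m}$ thus has rows $b_{ii}^\top$.

The first phase of the method takes short minimum-norm Newton steps, so that $\lambda(c)$ follows a prescribed path. The \emph{descent sequence} of $z\in W$ is
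\[
x^0=z,\qquad x^{k+1}=x^k-\tau g(x^k),
\]
stopped at the first point with $\|g(x^k)\|\le\tau$. The \emph{path from $z$ to $z^*$} is the descent sequence of $z$ followed by that of $z^*$ in reverse order. We denote it by $\gamma^0=z,\gamma^1,\dots,\gamma^N=z^*$ and put $w^k=\gamma^{k+1}-\gamma^k$.

The second phase is the Cayley transform method of \cite{FNO}. As in the treatment of multiple eigenvalues there, off-diagonal entries that belong to close eigenvalues are removed by changing $c$, and the others by a rotation. Let
\[
\cI=\{(i,l):|z_i^*-z_l^*|\le 1/(10\sqrt n)\},
\]
and let $\cT$ be the orthogonal projection in $\Sym$ that sets the entries outside $\cI$ to zero. For an orthogonal matrix $P$ define
\[
L_P:\R^m\to\cT(\Sym),\qquad L_Pu=\cT\big(P^\top(\cA u)P\big).
\]
When $\cI$ contains only diagonal pairs, $L_P$ is the usual approximate Jacobian.

\begin{algorithm}\label{alg}
Given $A_0,\dots,A_m$, $\sigma$ and $\lambda^*$, do the following.
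\begin{description}
\item[step 1.] Draw $c^0$ uniformly from $\cK=\{c:(1-n^{-2})R\le\|c\|\le R\}$.
\item[step 2.] Choose $z,z^*\in\kappa\mathbb Z^n$ with $\|z-\lambda(c^0)\|\le\rho/2$ and $\|z^*-\lambda^*-n^{-5}\zeta\|\le\rho/2$. Form the path from $z$ to $z^*$.
\item[step 3.] For $k=0,\dots,N-1$, compute $\Delta c^k$ with $\|\Delta c^k-J(c^k)^+w^k\|\le n^{-100}$. Then draw $\xi^k$ uniformly from $\ball(0,r)$, independently of the past, and set
\[
c^{k+1}=c^k+\Delta c^k+\xi^k .
\]
\item[step 4.] Compute an orthogonal $P_N$ with $\|P_N-Q\|_F\le n^{-7}$, where $Q$ is an orthogonal matrix of ordered eigenvectors of $A(c^N)$.
\item[step 5.] For $k=N,N+1,\dots$, put $F_k=P_k^\top A(c^k)P_k-\Lambda^*$ and compute $\Delta c^k$ with
\[
\|\Delta c^k+L_{P_k}^+\cT F_k\|\le\|F_k\|_F^2 .
\]
Set $c^{k+1}=c^k+\Delta c^k$ and $B_k=P_k^\top A(c^{k+1})P_k$. Let $[Y_k]_{il}=[B_k]_{il}/(\lambda_l^*-\lambda_i^*)$ for $(i,l)\notin\cI$, and $[Y_k]_{il}=0$ otherwise. Set
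\[
P_{k+1}=P_k\big(I+\tfrac12Y_k\big)\big(I-\tfrac12Y_k\big)^{-1}.
\]
\end{description}
\end{algorithm}

The point $z^*$ is a fixed measurable function of $\lambda^*$. The other choices in steps~2 and~3 may be made by any measurable rule that uses $\lambda^*$ only through $z^*$. The perturbations $\xi^k$ prevent the errors of the inexact solves from concentrating the distribution of the iterates.

We say that the algorithm \emph{succeeds} if all its steps are defined, $N\le n^{39}$, and the iterates converge to a solution $c^\infty$ of \eqref{eq:IEP} with
\begin{equation}\label{eq:success}
\|c^{N+j}-c^\infty\|\le n^{-2^j},\qquad j=0,1,2,\dots
\end{equation}

\section{Convergence Analysis}

We begin with the energy and the path. We then estimate the divergence of the Newton field and use it to control the first phase. The second phase and the main theorem come last.

\begin{lemma}\label{lem:E}
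Let $x\in W$.
\begin{enumerate}
\item[(a)] $I\preceq\nabla^2E(x)\preceq(1+2S(x))I$. Consequently $\|x-\zeta\|^2\le2E(x)\le\|g(x)\|^2$.
\item[(b)] $S(x)\le n+\frac12\|g(x)\|^2$. In particular, $\gap(\zeta)\ge n^{-1/2}$.
\item[(c)] With $\varphi(t)=t-1-\log t\ge0$,
\[
E(x)=\tfrac12\|x-\zeta\|^2+\sum_{i<l}\varphi\Big(\frac{x_l-x_i}{\zeta_l-\zeta_i}\Big).
\]
At most $E(x)$ pairs $i<l$ satisfy $x_l-x_i\le1/(10\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u^\top\nabla^2E(x)u=\|u\|^2+\sum_{i<l}(u_i-u_l)^2/(x_i-x_l)^2$, and
\begin{equation}\label{eq:lap}
\sum_{i<l}\frac{(u_i-u_l)^2}{(x_i-x_l)^2}\le2S(x)\|u\|^2 .
\end{equation}
This gives the bounds on the Hessian. The rest of (a) follows from strong convexity, as $E(\zeta)=0$ and $g(\zeta)=0$.

For (b), fix $i$ and put $S_i=\sum_{l\ne i}(x_i-x_l)^{-2}$. Expanding $h_i-h_l$, and then symmetrizing the double sum in $l$ and $p$, we obtain
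\[
\sum_{l\ne i}\frac{h_i-h_l}{x_i-x_l}
=2S_i-\sum_{\substack{l,p\ne i\\ l\ne p}}\frac1{(x_i-x_p)(x_l-x_p)}
=2S_i+\frac{h_i^2-S_i}{2}.
\]
Since $h=x-g$, the left side also equals
\[
n-1-g_ih_i+\sum_{l\ne i}\frac{g_l}{x_i-x_l}\le n+\frac{\|g\|^2+h_i^2+S_i}{2}.
\]
Comparing the two expressions proves (b).

The identity in (c) follows by evaluating $E(x)-g(\zeta)^\top(x-\zeta)$ term by term. By (b), each of the pairs in question contributes at least $\varphi(1/10)>1$.
\end{proof}

The ordered eigenvalues of a GOE matrix have density $e^{-E}/Z$ on $W$, where $Z=\int_We^{-E}$; see \cite[Theorem~2.5.2]{AGZ}.

\begin{lemma}\label{lem:tails}
If $x$ has this density, then for every $s>0$,
\[
\PP(E(x)>s)\le2^ne^{-s/2},\qquad \PP(\gap(x)\le s)\le n^{5/2}s .
\]
\end{lemma}

\begin{proof}
Convexity gives $E((x+\zeta)/2)\le E(x)/2$, so $\int_We^{-E/2}\le2^nZ$. Markov's inequality yields the first bound. The density vanishes on the boundary of $W$, so $\EE\,g(x)=0$. Summing the components with index greater than $i$, we get
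\[
\EE\frac1{x_{i+1}-x_i}\le\EE\sum_{p\le i<l}\frac1{x_l-x_p}=\EE\sum_{l>i}x_l\le\big(n\,\EE\|x\|^2\big)^{1/2}\le n^{3/2}.
\]
Markov's inequality and a union bound over $i$ yield the second bound.
\end{proof}

Call $x\in W$ \emph{tame} if $\|g(x)\|\le n^8$. Then $S(x)\le n^{16}$ by Lemma~\ref{lem:E}(b), and on $\ball(x,n^{-9})$ each difference of coordinates keeps at least half of its value at $x$. Hence, for tame $x$,
\begin{align}
\gap(x')\ge\tfrac12n^{-8},\quad \|\nabla^2E(x')\|\le n^{17}&\qquad\text{for }x'\in\ball(x,n^{-9}),\label{eq:tame1}\\
\|g(x')-g(x)\|\le1,\quad |E(x')-E(x)|\le1&\qquad\text{for }x'\in\ball(x,\rho).\label{eq:tame2}
\end{align}
If $E(x)\le\beta m$, then $\|x\|\le\|\zeta\|+\sqrt{2\beta m}\le3n/4$. If also $\gap(x)\ge n^{-6}$, then $\|h(x)\|\le n^{15/2}$, so $x$ is tame. The admissible endpoints of our paths form the set
\[
\cX=\{z\in W\cap\kappa\mathbb Z^n:\ \gap(z)\ge n^{-6},\ E(z)\le\beta m\}.
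\]
By \eqref{eq:tame2},
\begin{equation}\label{eq:round}
\gap(x)\ge2n^{-6}\ \text{ and }\ E(x)\le\beta m-1\quad\Longrightarrow\quad\ball(x,\rho)\cap\kappa\mathbb Z^n\subset\cX .
\end{equation}
The open cubes of side $\kappa$ centered at the points of $\cX$ are disjoint, and $E\le\beta m+1$ on them. Also $\cX\subset[-n,n]^n$. Therefore
\begin{equation}\label{eq:count}
|\cX|\,\kappa^n\le Ze^{\beta m+1},\qquad|\cX|\le n^{19n}.
\end{equation}

\begin{lemma}\label{lem:path}
For $z,z^*\in\cX$, the path from $z$ to $z^*$ is well defined and consists of tame points. Moreover $N\le n^{39}$, $\|w^k\|\le n^{-30}$, and
\[
\sum_k\|w^k\|\le7\sqrt{\beta m},\qquad\sum_k\|w^k\|\,\|g(\gamma^k)\|\le5\beta m .
\]
\end{lemma}

\begin{proof}
Consider either descent sequence, and write $g^k=g(x^k)$ and $E_k=E(x^k)$. If $x^k$ is tame, the next step has length at most $\tau n^8=n^{-30}$. By \eqref{eq:tame1}, $I\preceq\nabla^2E\preceq\tau^{-1}I$ along this step. Thus
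\[
\|g^{k+1}\|\le(1-\tau)\|g^k\|,\qquad E_{k+1}\le E_k-\tfrac\tau2\|g^k\|^2 .
\]
By induction all $x^k$ are tame, there are at most $1+46n^{38}\log n$ steps, and $\sum\tau\|g^k\|^2\le2\beta m$. Since $2E_k\le\|g^k\|^2$, we also have
\[
\sqrt{E_k}-\sqrt{E_{k+1}}\ge\frac{\tau\|g^k\|^2}{4\sqrt{E_k}}\ge\frac{\tau\|g^k\|}{3},
\]
so the total length is at most $3\sqrt{\beta m}$. Reversing a sequence can only decrease its contribution to the second sum, because $\|g^k\|$ decreases. Finally, both sequences end within $\tau$ of $\zeta$, so the step that joins them has length at most $2\tau$.
\end{proof}

Fix $w\in\R^n$. Where $\lambda(c)\in W$ and $J(c)$ has rank $n$, define the \emph{Newton field} $v(c)=J(c)^+w$. Put $y=(JJ^\top)^{-1}w$, and let $\Pi=I-J^+J$ be the orthogonal projection onto $\ker J$. Differentiating $v=J^\top y$ determines $\Pi\,Dv$, and differentiating $Jv=w$ determines $J\,Dv$. Together they give
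\begin{equation}\label{eq:Dv}
Dv(c)\,u=\Pi\sum_iy_iH_iu-J^+\big(v^\top H_iu\big)_{i=1}^n .
\end{equation}
We shall use the following bounds \cite[Theorem~II.13]{DS} for a $p\times q$ matrix $G$ with independent $N(0,1)$ entries, where $p\le q$ and $s>0$:
\begin{equation}\label{eq:DS}
\PP\big(s_{\min}(G)\le\sqrt q-\sqrt p-s\big)\le e^{-s^2/2},\qquad
\PP\big(\|G\|\ge\sqrt q+\sqrt p+s\big)\le e^{-s^2/2}.
\end{equation}
The next lemma is the main estimate.

\begin{lemma}\label{lem:div}
Fix $w\in\R^n$, $z^*\in\cX$ and $c\in\R^m$ with $\frac12\le\|c\|\le2$. Condition on $A(c)=Q\diag(\lambda)Q^\top$, where $\lambda\in W$. Then each of the following two statements holds with conditional probability at least $1-e^{-m/20}$:
\begin{gather}
s_{\min}(J(c))\ge\tfrac12\sqrt m\quad\text{and}\quad|\dv v(c)|\le40\|w\|\big(\sqrt m+\|g(\lambda)\|\big);\label{eq:good}\\
s_{\min}(L_Q)\ge\tfrac12\sqrt m .\label{eq:goodN}
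\end{gather}
\end{lemma}

\begin{proof}
Put $t^2=\sigma^2+\|c\|^2$ and $\Omega=I-cc^\top/t^2$. Then $0\preceq\Omega\preceq I$, and $\Omega$ is the identity on $c^\perp$. The family $(A_j-c_jA(c)/t^2)_{j=1}^m$ is Gaussian with covariance $\Omega\otimes\mathrm{Id}_{\Sym}$ and is independent of $A(c)$. Its law is invariant under orthogonal conjugation. Conditionally on $A(c)$, the vectors $b_{il}$ with $i\le l$ are therefore independent, and
\begin{equation}\label{eq:law}
b_{il}\sim N(0,\tfrac12\Omega)\quad(i<l),\qquad J=\lambda c^\top/t^2+\Gamma,
\end{equation}
where $\Gamma$ has independent $N(0,\Omega)$ rows.

In particular, the restrictions of $J$ and $L_Q$ to $c^\perp$ are standard Gaussian matrices with $m-1$ columns. By Lemma~\ref{lem:E}(c), they have at most $n+\beta m\le m/100$ rows. By \eqref{eq:DS} with $s=\sqrt m/3$, each of the two singular value bounds fails with probability at most $e^{-m/18}$. This proves \eqref{eq:goodN}. Similarly, $\|\Gamma\|\le2\sqrt m$ except with probability $e^{-m/8}$.

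Now condition also on $J$, and assume that $s_{\min}(J)\ge\sqrt m/2$, $\|\Gamma\|\le2\sqrt m$ and $w\neq0$. The functions $g,h,S$ below are evaluated at $\lambda$. With $\nu=4\|w\|/m$ we have
\[
\|v\|\le2\|w\|/\sqrt m,\qquad\|y\|\le\nu,\qquad\|v\|\,\|J^+\|\le\nu .
\]
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Taking the trace in \eqref{eq:Dv} and using \eqref{eq:pert}, we find
\[
\dv v=2\sum_{i<l}b_{il}^\top M_{il}b_{il},\qquad
M_{il}=\frac{(y_i-y_l)\Pi-v\,\big(J^+(e_i-e_l)\big)^\top}{\lambda_i-\lambda_l}.
\]
By \eqref{eq:law}, $\dv v$ has the law of $\omega^\top M\omega$. Here $\omega$ is a standard Gaussian vector, and $M$ is block diagonal, with the symmetric parts of $\Omega^{1/2}M_{il}\Omega^{1/2}$ as blocks. From the definition of $S$ and \eqref{eq:lap},
\[
\|M\|\le3\nu\sqrt S,\qquad\|M\|_F\le\nu\sqrt{2mS}+\nu\sqrt{nS}\le2\nu\sqrt{mS}.
\]
Diagonalize $M$ and use $-\mu-\frac12\log(1-2\mu)\le2\mu^2$ for $|\mu|\le\frac14$. For $\theta=\pm1/(12\nu\sqrt S)$ this gives
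\[
\EE\exp\big(\theta(\omega^\top M\omega-\tr M)\big)\le\exp(2\theta^2\|M\|_F^2)\le e^{m/18}.
\]
Hence, except with probability $2e^{m/18-m/6}=2e^{-m/9}$,
\begin{equation}\label{eq:fluct}
|\dv v-\tr M|\le2m\nu\sqrt S=8\|w\|\sqrt S .
\end{equation}

It remains to bound the mean. Since $\sum_{i<l}(e_i-e_l)/(\lambda_i-\lambda_l)=h=\lambda-g$,
\[
\tr M=\tr(\Pi\Omega)\,y^\top(\lambda-g)-v^\top\Omega J^+h .
\]
Here $0\le\tr(\Pi\Omega)\le m$ and $m|y^\top g|\le4\|w\|\|g\|$. The last term has modulus at most $\nu\|h\|\le\nu n\sqrt S\le\|w\|\sqrt S$. To estimate $y^\top\lambda$, note that $\lambda=(t^2/\|c\|^2)(J-\Gamma)c$ by \eqref{eq:law}, that $y^\top J=v^\top$, and that $t^2/\|c\|\le3$. Thus
\[
m|y^\top\lambda|\le3m\big(\|v\|+\|\Gamma\|\,\|y\|\big)\le30\sqrt m\,\|w\| .
\]
Combining these bounds with \eqref{eq:fluct}, we obtain
\[
|\dv v|\le\|w\|\big(30\sqrt m+4\|g\|+9\sqrt S\big).
\]
Lemma~\ref{lem:E}(b) gives $\sqrt S\le\sqrt m+\|g\|$, and \eqref{eq:good} follows. The total failure probability is at most $e^{-m/18}+e^{-m/8}+2e^{-m/9}\le e^{-m/20}$.
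\end{proof}

Fix $z,z^*\in\cX$ and the path between them. Define
\[
\mathcal D=\{c:\tfrac12\le\|c\|\le(1+18\sqrt\beta)R\},\qquad T_k=\{c\in\mathcal D:\lambda(c)\in\ball(\gamma^k,\rho)\}.
\]
For $k<N$, let $U_k$ be the set of $c\in T_k$ that satisfy \eqref{eq:good} with $w=w^k$. Let $U_N$ be the set of $c\in T_N$ that satisfy \eqref{eq:goodN}; this condition does not depend on the signs of the eigenvectors. The exact version of the $k$th step is the map $\Phi_k(c)=c+J(c)^+w^k$.

\begin{lemma}\label{lem:step}
Suppose that $\|\cA\|\le3n$, and let $k<N$. Then $\Phi_k$ is smooth near $U_k$ and injective on $U_k$. For $c\in U_k$,
\[
\|\lambda(\Phi_k(c))-\lambda(c)-w^k\|\le n^{11}\|w^k\|^2,\qquad\det D\Phi_k(c)\ge e^{-d_k},
\]
where $d_k=50\|w^k\|(\sqrt m+\|g(\gamma^k)\|)$.
\end{lemma}

\begin{proof}
Write $w=w^k$. By the Hoffman--Wielandt inequality, $\lambda(\cdot)$ is $3n$-Lipschitz. It therefore maps $\ball(c,n^{-12})$ into $\ball(\gamma^k,n^{-9})$. By \eqref{eq:tame1} and \eqref{eq:pert}, on $\ball(c,n^{-12})$ we have
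\[
\sum_i|u^\top H_iu'|\le4n^8\|\cA u\|_F\|\cA u'\|_F\le n^{11}\|u\|\,\|u'\|.
\]
So $J$ differs from $J(c)$ by at most $1/n$ on this ball, and $\|J^+\|\le\frac12$ there. It follows that $\|v\|\le\|w\|\le n^{-30}$ and, by \eqref{eq:Dv}, that $\|Dv\|\le n^{11}\|w\|\le\frac12$. Taylor's formula gives the first inequality.

If $c,c'\in U_k$ have the same image, then $\|c-c'\|\le2n^{-30}$. Hence $\|c-c'\|=\|v(c)-v(c')\|\le\frac12\|c-c'\|$, and $c=c'$.

Finally, apply $|\log(1+\mu)-\mu|\le|\mu|^2$, valid for complex $|\mu|\le\frac12$, to the eigenvalues of $Dv(c)$. With \eqref{eq:good} and \eqref{eq:tame2} we get
\[
\log\det D\Phi_k(c)\ge\dv v(c)-mn^{22}\|w\|^2\ge-40\|w\|\big(\sqrt m+\|g(\gamma^k)\|+1\big)-\|w\|\ge-d_k.\qedhere
\]
\end{proof}

Steps 1--3 depend on $\lambda^*$ only through $z^*$. For $z^*\in\cX$, let $\cF(z^*)$ be the event that $\|\cA\|\le3n$, the point $z$ chosen in step~2 lies in $\cX$, and $c^k\notin U_k$ for some $k\le N$.

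\begin{lemma}\label{lem:transport}
For every $z^*\in\cX$, $\PP(\cF(z^*))\le e^{-m/25}$.
\end{lemma}

\begin{proof}
Fix $z\in\cX$, and for the moment fix the matrices, with $\|\cA\|\le3n$. Let $\mathcal H_k$ be the event that step~2 selects $z$ and that $c^j\in U_j$ for all $j<k$.

We first check that $c^k\in T_k$ on $\mathcal H_k$. Since $\|c^{j+1}-\Phi_j(c^j)\|\le2r$, Lemmas~\ref{lem:path} and~\ref{lem:step} give
\begin{align*}
\|\lambda(c^k)-\gamma^k\|&\le\frac\rho2+\sum_{j<k}\big(n^{11}\|w^j\|^2+6nr\big)\le\frac\rho2+7n^{-18}\le\rho,\\
\|c^k-c^0\|&\le\sum_{j<k}\Big(\frac{2\|w^j\|}{\sqrt m}+2r\Big)\le15\sqrt\beta .
\end{align*}
As $R\ge\sqrt3/2$, the second bound implies $c^k\in\mathcal D$.

Next consider the measure $\mu_k(\cdot)=\PP(\mathcal H_k,\ c^k\in\cdot\mid A_0,\dots,A_m)$. We claim that it has a density bounded by
\begin{equation}\label{eq:density}
\frac{(1+n^{-42})^{mk}}{\vol\cK}\exp\Big(\sum_{j<k}d_j\Big).
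\end{equation}
This is clear for $k=0$. Assume it for some $k<N$, and let $\mu'$ be the image under $\Phi_k$ of the restriction of $\mu_k$ to $U_k$. By Lemma~\ref{lem:step} and a change of variables, the density of $\mu'$ is at most $e^{d_k}$ times \eqref{eq:density}. Given the past, $c^{k+1}$ is uniform on a ball of radius $r$ contained in $\ball(\Phi_k(c^k),r')$, where $r'=r+n^{-100}=(1+n^{-42})r$. Thus $\mu_{k+1}$ is at most $(1+n^{-42})^m$ times the convolution of $\mu'$ with the uniform distribution on $\ball(0,r')$. This convolution does not increase the supremum of a density, and the claim follows.

By Lemma~\ref{lem:path}, $\sum_jd_j\le400\sqrt\beta\,m$ and $mN\le n^{41}$. Therefore
\begin{equation}\label{eq:exit}
\PP(\mathcal H_k,\ c^k\notin U_k\mid A_0,\dots,A_m)\le e^{400\sqrt\beta m+1}\,\frac{\vol(T_k\setminus U_k)}{\vol\cK}.
\end{equation}

We now average over the matrices. For fixed $c\in\mathcal D$, the matrix $A(c)$ is $t$ times a GOE matrix with $t\ge\frac12$. Since $E\ge0$, the density of $\lambda(c)$ is at most $2^n/Z$. Lemma~\ref{lem:div} and Fubini's theorem give
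\[
\EE\vol(T_k\setminus U_k)\le\vol(\mathcal D)\,\frac{2^n\vol\ball(\gamma^k,\rho)}{Z}\,e^{-m/20}.
\]
Here $\vol\ball(\gamma^k,\rho)\le(2\pi e/n)^{n/2}\rho^n\le(9\kappa)^n$, and $\vol\mathcal D/\vol\cK\le n^2e^{18\sqrt\beta m}$. Sum \eqref{eq:exit} over $k\le N$ and over $z\in\cX$, and use the first bound in \eqref{eq:count}. The factors $Z$ and $\kappa^n$ cancel, and we are left with
\[
\PP(\cF(z^*))\le e^2(n^{39}+1)\,n^2\,18^n\exp\Big(\big(418\sqrt\beta+\beta-\tfrac1{20}\big)m\Big).
\]
Since $418\sqrt\beta+\beta<0.005$ and $n\le am$, this is at most $e^{-m/25}$.
\end{proof}

The next lemma is a quantitative form of the local convergence argument for the Cayley transform method \cite{FNO,BCM}.

\begin{lemma}\label{lem:cayley}
If $\|\cA\|\le3n$, $z,z^*\in\cX$ and $c^N\in U_N$, then steps~4 and~5 are well defined, and the iterates converge to a solution $c^\infty$ of \eqref{eq:IEP} satisfying \eqref{eq:success}.
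\end{lemma}

\begin{proof}
We have $\|z^*-\lambda^*\|\le\rho/2+n^{-4}/\sqrt2$. Hence $\|\Lambda^*\|\le n$, and $|\lambda_i^*-\lambda_l^*|\ge1/(20\sqrt n)$ for $(i,l)\notin\cI$. Also $\|A(c^N)\|\le n$. Writing $f_k=\|F_k\|_F$, we get
\[
f_N\le\|\lambda(c^N)-\lambda^*\|+2n\cdot n^{-7}\le n^{-4}.
\]
Suppose that $f_k\le n^{-4}$ and $\|P_k-Q\|_F\le n^{-2}$ for some $k\ge N$. Then $\|L_{P_k}-L_Q\|\le6/n$, so $s_{\min}(L_{P_k})\ge\sqrt m/3$. Consequently
\[
\|\Delta c^k\|\le\frac{4f_k}{\sqrt m},\qquad
\|B_k-\Lambda^*\|_F\le\frac{13nf_k}{\sqrt m},\qquad
\|Y_k\|_F\le260\sqrt{\frac nm}\,nf_k\le\frac{nf_k}2 .
\]
By the definition of $Y_k$,
\[
B_k=\Lambda^*+Y_k\Lambda^*-\Lambda^*Y_k+\Theta,\qquad
\Theta=\cT(B_k-\Lambda^*)=L_{P_k}\big(\Delta c^k+L_{P_k}^+\cT F_k\big),
\]
and $\|\Theta\|_F\le3nf_k^2$. Since $Y_k$ is skew-symmetric, $V=(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$ is orthogonal, with $\|V-I\|_F\le\|Y_k\|_F$ and $\|V-I-Y_k\|_F\le\frac12\|Y_k\|_F^2$. Expanding $V\Lambda^*V^\top$, we obtain
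\[
f_{k+1}=\|B_k-V\Lambda^*V^\top\|_F\le\|\Theta\|_F+2\|\Lambda^*\|\,\|Y_k\|_F^2\le n^3f_k^2,
\qquad\|P_{k+1}-P_k\|_F\le\frac{nf_k}2 .
\]
By induction, $n^3f_{N+j}\le n^{-2^j}$ and $\|P_{N+j}-Q\|_F\le n^{-7}+n^{-3}\le n^{-2}$ for all $j$. The sequences $c^k$ and $P_k$ therefore converge, and their limits satisfy $P_\infty^\top A(c^\infty)P_\infty=\Lambda^*$. Summing the bounds on $\|\Delta c^k\|$ gives \eqref{eq:success}.
\end{proof}

We can now prove the main result. Probabilities refer to the matrices and to all other random choices.

\begin{theorem}\label{th:main}
There is an absolute constant $a>0$ with the following property. Let the matrices be given by \eqref{eq:model}, with $n/a\le m\le n^2$.
\begin{enumerate}
\item[(i)] For each fixed nondecreasing $\lambda^*\in\R^n$ with $\cE(\lambda^*)\le am$, Algorithm~\ref{alg} succeeds with probability at least $1-n^{-2}$.
\item[(ii)] If $n\log n\le am$, then with probability at least $1-n^{-2}$ it succeeds simultaneously for all such $\lambda^*$.
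\item[(iii)] Let $c^*$ be uniform on the sphere of radius $R$, independently of the matrices and of the random choices of the algorithm. For $\lambda^*=\lambda(c^*)$, the algorithm succeeds with probability at least $1-n^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:path} and~\ref{lem:cayley}, the algorithm succeeds if $\|\cA\|\le3n$, $z,z^*\in\cX$, and $\cF(z^*)$ does not occur. By \eqref{eq:DS}, $\PP(\|\cA\|>3n)\le e^{-n^2/2}$.

Given $c^0$, we have $\lambda(c^0)=tx$, where $x$ is a GOE spectrum and $1-n^{-2}\le t\le1$. By \eqref{eq:E}, $E(tx)\le E(x)+1$. Lemma~\ref{lem:tails} and \eqref{eq:round} then give
\[
\PP(z\notin\cX)\le4n^{-7/2}+2^ne^{1-\beta m/2}\le n^{-3}.
\]
For every $\lambda^*$ we have $\gap(\lambda^*+n^{-5}\zeta)\ge n^{-11/2}$. By \eqref{eq:round}, $z^*\in\cX$ whenever $\cE(\lambda^*)\le\beta m-1$. Part (i) now follows from Lemma~\ref{lem:transport}. Part (ii) follows from a union bound over $z^*\in\cX$, since $n^{19n}e^{-m/25}\le e^{-m/50}$.

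In (iii), $A(c^*)$ is a GOE matrix. Adding $n^{-5}\zeta$ increases all differences of coordinates, so $\cE(\lambda^*)\le E(\lambda^*)+1$ when $\|\lambda^*\|\le n$. Hence $\PP(z^*\notin\cX)\le2^ne^{1-\beta m/2}$. Because $z^*$ now depends on the matrices, we need a second moment comparison with the independent case. For a grid point $x$, let $\pi(x)$ be the conditional probability of $z^*=x$ given the matrices, and put $p(x)=\EE\pi(x)$. Points with $p(x)=0$ are omitted below. For $x\in\cX$, let $\psi(x)\in[0,1]$ be the conditional probability of $\cF(x)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:transport} give
\begin{equation}\label{eq:planted}
\PP\big(z^*\in\cX,\ \cF(z^*)\big)=\sum_{x\in\cX}\EE[\pi(x)\psi(x)]\le\chi\,e^{-m/50},
\qquad\chi^2:=\sum_x\frac{\EE[\pi(x)^2]}{p(x)}.
\end{equation}

Let $c'$ be an independent copy of $c^*$, and put $u=(c^*)^\top c'/R^2$. Given $c^*$ and $c'$, the matrices $X=A(c^*)$ and $X'=A(c')$ are GOE matrices with correlation $s=\sigma^2+R^2u$. Let $\phi_x(X)$ be $p(x)^{-1/2}$ times the indicator that the spectrum of $X$ leads to $z^*=x$. Then $\chi^2=\sum_x\EE[\phi_x(X)\phi_x(X')]$. The functions $\phi_x$ are orthonormal for the GOE law and invariant under orthogonal conjugation. If $\phi_{x,d}$ is the component of degree $d$ in the Hermite expansion of $\phi_x$, then Mehler's formula reads
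\[
\EE[\phi_x(X)\phi_x(X')\mid c^*,c']=\sum_{d\ge0}s^d\|\phi_{x,d}\|_{L^2}^2 .
\]
Each $\phi_{x,d}$ is invariant. An invariant Hermite component is determined by its leading homogeneous part, which is in turn determined by its restriction to diagonal matrices. So the invariant components of degree $d$ form a space of dimension at most $\binom{n+d-1}{d}$. By Bessel's inequality, this number bounds $\sum_x\|\phi_{x,d}\|_{L^2}^2$. Hence $\chi^2\le\EE(1-|s|)^{-n}$.

Finally, $1-|s|\ge R^2(1-|u|)\ge(1-u^2)/3$, and the density of $u$ is at most $\sqrt m\,(1-u^2)^{(m-3)/2}$. Thus $\chi^2\le2\cdot3^n\sqrt m$, and the probability in \eqref{eq:planted} is at most $e^{-m/100}$. This proves (iii).
\end{proof}

No exact eigenvalue computation is needed. On the event used in the proof, the matrices $A(c^k)$ with $k\le N$ have norm at most $n$ and gaps at least $n^{-8}/2$, and the Jacobians have condition number at most $6n$. Steps~2--4 ask only for inverse-polynomial accuracy, which the classical Jacobi eigenvalue method attains with polynomially many arithmetic operations and square roots. By \eqref{eq:success}, a solution is therefore approximated to within $\varepsilon$ in $n^{O(1)}\log\log(1/\varepsilon)$ such operations, for $\varepsilon\le1/10$.

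\section{A Lower Bound on the Number of Parameters}

We now show, by a covering argument, that the energy condition cannot be weakened by more than a logarithmic factor, whatever method is used.

\begin{theorem}\label{th:lower}
Let the matrices be given by \eqref{eq:model}, with $n$ larger than an absolute constant. Let $\lambda^*$ be a fixed nondecreasing vector with $\|\lambda^*\|=\|\zeta\|$. If
\[
m<\frac{n+\cE(\lambda^*)}{60\log n},
\]
then \eqref{eq:IEP} has a solution with probability at most $e^{-n}$.
\end{theorem}

\begin{proof}
Any solution satisfies $(\sigma,c)\ne0$, and on this set $(G_0,\dots,G_m,c)\mapsto A(c)$ is a submersion. The matrices with spectrum $\lambda^*$ form a manifold of codimension at least $n$ in $\Sym$, and the preimage of this manifold has the same codimension. If $m<n$, the projection of the preimage to the space of $(G_0,\dots,G_m)$ is therefore a null set. So we may assume $m\ge n$.

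Put $\lambda^\sharp=\lambda^*+n^{-5}\zeta$. Since $\lambda^\sharp_l-\lambda^\sharp_i\ge n^{-5}(\zeta_l-\zeta_i)$ for $i<l$, we have $\cE(\lambda^*)\le1+\frac52n^2\log n$. The hypothesis then gives $m+1\le n^2/20$. Define $\mathcal Gu=\sum_{j=0}^mu_jG_j$. By \eqref{eq:DS} with $s=n/10$, all singular values of $\mathcal G$ lie in $[\|\zeta\|/2,2\|\zeta\|]$, except with probability $2e^{-n^2/200}$.

Choose an $n^{-7}$-net of the unit sphere of $\R^{m+1}$ with at most $(3n^7)^{m+1}\le n^{8m}$ points. By Lemma~\ref{lem:tails}, except with probability $2^nn^{-2m}$, the spectrum $x$ of $\mathcal Gu$ satisfies $E(x)\le20m\log n$ for every $u$ in the net. The two exceptional probabilities sum to at most $e^{-n}$.

Suppose that neither exception occurs and that $c$ is a solution. Put $t=1/\|(\sigma,c)\|$. Then $\mathcal G$ maps the unit vector $t(\sigma,c)$ to a matrix with spectrum $t\lambda^*$, so $\frac12\le t\le2$. Let $x$ be the spectrum of $\mathcal Gu$ at a nearest net point $u$, and put $x'=x/t$. Then $\|x'-\lambda^*\|\le4n^{-6}$. Since $\gap(\zeta)\ge n^{-1/2}$, it follows that $x'_l-x'_i\le\lambda^\sharp_l-\lambda^\sharp_i$ for $i<l$. Both $\|x'\|^2$ and $\|\lambda^\sharp\|^2$ are within $1/n$ of $\|\zeta\|^2$. Therefore $\cE(\lambda^*)\le E(x')+1$, and
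\[
E(x)-E(x')=\tfrac12(t^2-1)\|x'\|^2-\|\zeta\|^2\log t\ge\|\zeta\|^2\big(\tfrac12(t^2-1)-\log t\big)-1\ge-1 .
\]
We conclude that $n+\cE(\lambda^*)\le n+20m\log n+2<60m\log n$, contrary to the hypothesis.
\end{proof}

\section{Examples}

We evaluate the energy for two kinds of spectra. Here $C$ denotes a large absolute constant.

\medskip
EXAMPLE 1. Let $\lambda^*$ be the spectrum of a GOE matrix that is independent of the $A_j$. By Lemma~\ref{lem:tails}, for large $n$ we have $\cE(\lambda^*)\le4n+1$ with probability at least $1-e^{-n}$. Theorem~\ref{th:main}(i) then applies with $Cn$ parameters. With fewer than $n$ parameters there is almost surely no solution, by the dimension count in the proof of Theorem~\ref{th:lower}. For these spectra the number of parameters is thus optimal up to a constant factor.

\medskip
EXAMPLE 2. Let $2\le p\le n/4$ with $n-p$ even. Obtain $\lambda^*$ from $\zeta$ by replacing the $p$ middle zeros by $0$, so that one eigenvalue has multiplicity $p$. By Sturm comparison, consecutive Hermite zeros in $[-\sqrt n,\sqrt n]$ are at most $\pi/\sqrt n$ apart. The replaced zeros are therefore $O(p/\sqrt n)$.

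We apply Lemma~\ref{lem:E}(c) to $\lambda^*+n^{-5}\zeta$. The quadratic term is $O(p^2)$. Each pair inside the block contributes at most $5\log n$, and the pairs outside it contribute $O(1)$ in total. For a mixed pair $(i,l)$, the argument of $\varphi$ is at least $\frac12$ and equals $1+O(p/|i-l|)$, so the mixed pairs contribute $O(p^2\log p)$. Hence $\cE(\lambda^*)=O(p^2\log n)$, and $C(n+p^2\log n)$ parameters suffice. The dimension count shows that $n+p(p-1)/2$ are necessary.

\medskip
We close with the limits of these results. The constants and exponents were chosen to keep the proofs short. They are far too large for computation, and we report no numerical experiments. The Gaussian model is essential to Lemma~\ref{lem:div}, so structured families such as Toeplitz matrices are not covered. Finally, for $m=n$ small singular values of the Jacobian are no longer exponentially rare, and the argument does not apply. We do not know whether $(1+o(1))n$ parameters allow a polynomial-time method in Example~1.

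\end{document}
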